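# How Warm Should the Agents Be? Sampling Attains the List-Decoding Exponent of BSC-Designed Polar Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive cancellation sampling decoder of Wang and Guruswami fills a list using $a$ independent agents, whose temperature is a free parameter. We ask how fast its error probability falls with $a$ at the right temperature. Take the length-$N$ polar code designed for the binary symmetric channel (BSC) of capacity $R$, with threshold $2^{-N^\gamma}$, $\gamma<1/2$. Use it over any finite-output binary symmetric memoryless channel of capacity in $(R,1)$, and let $\rho>0$ solve Gallager's equation $E_0(\rho)=\rho R$. If the agents divide the channel log-likelihood ratios by $1+\rho$, the error probability is $O(N2^{-N^\gamma}a^{-\rho})$ for all $a$. No code of the same rate admits a larger power for all list sizes. For exponentially large lists, we determine the exact error exponent of this code and show that agents attain it. In that regime they can also be made restart-free, with $O(N\log N)$ operations each. The main tool is an inequality that bounds the Rényi equivocation of any binary linear code by its Shannon equivocation over a BSC.

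## I. Introduction

Wang and Guruswami [1] introduced the *successive cancellation sampling* (SCS) decoder as a tractable model of list decoding for polar codes [2]. Each of $a$ agents draws a codeword from the posterior distribution $f$, and the decoder errs if nobody draws the transmitted one. They prove that SCS trails any list decoder of size $\ell$ by at most $\ell/(a\mathrm e)$ [1, Theorem 1]. They also suggest sampling from $f_\beta\propto f^\beta$, and find numerically that $\beta<1$ can help when $f$ is geometric [1, Section V]. Which $\beta$ should be used for an actual polar code, and how close to optimal are the agents then?

For unstructured problems the answer is known. The choice $\beta=1/(1+\rho)$ suits the $\rho$th moment of the number of guesses [3], [4], [5]. That moment cannot stay bounded at rates above $E_0(\rho)/\rho$ [3], and random codes reach this limit [6]. Exponents of random codes are also known for deterministic [7] and randomized [8] list decoders. These achievability proofs average over the code, so they do not apply to a given polar code.

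For a given linear code, the available tools compare the channel with an erasure channel. Samorodnitsky's inequality [9, Theorem 1.1], extended to real orders in [10], loses no rate when $\rho\geqslant1$. It has been applied to weight distributions [11] and to smoothing [12, Theorem 4.5]. A recent preprint [13] places the Rényi equivocation of every order between its values on two erasure channels. However, $\rho\geqslant1$ covers only rates up to the cutoff rate $E_0(1)$. As $\rho\to0$, erasure comparisons lose rate (cf. [14, Theorem 3]), because at $\rho=0$ the erasure channel is the *best* channel of a given capacity.

We compare with the BSC instead, and lose no rate for any $\rho>0$.

Throughout, $W$ is a binary-input memoryless symmetric (BMS) channel with finite output alphabet, capacity $I(W)$, and Gallager function $E_0$. Codewords are equally likely, and $\log$ is binary. Fix $0<\gamma<1/2$ and $0<R<1$. Let $\mathcal P_N$ be the polar code that selects the bit channels of the BSC of capacity $R$ whose Bhattacharyya parameters are at most $2^{-N^\gamma}$. Its rate tends to $R$. A *$\beta$-agent* reports a codeword $x$ with probability
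$$f_\beta(x|y)\propto W^N(y|x)^\beta .$$
When $R<I(W)<1$, let $\rho_R$ be the positive root of $E_0(\rho)=\rho R$.

**Theorem 1.** Let $R<I(W)<1$, $0<\rho\leqslant\rho_R$, and $\beta=1/(1+\rho)$. For all $N=2^n$ and $a\geqslant1$, decoding $\mathcal P_N$ with $a$ independent $\beta$-agents errs with probability at most
$$c\,N2^{-N^\gamma}a^{-\rho},$$
where $c$ depends only on $\rho$ and $\gamma$. Conversely, if $\rho>\rho_R$, no sequence of codes with rates tending to $R$ has list error probability at most $2^{o(N)}a^{-\rho}$ uniformly over all list sizes $a$.

For instance, up to the cutoff rate one can simply halve the log-likelihood ratios.

Like [1, Theorem 1], this theorem counts agents and ignores their restarts. The next one also accounts for running time.

**Theorem 2.** Let $R<I(W)<1$, $0<\alpha<R$, and $a=\lceil2^{\alpha N}\rceil$. Put
$$E(\alpha):=\max_{\rho\geqslant\rho_R}\,\bigl[E_0(\rho)-\rho(R-\alpha)\bigr],$$
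and let $\rho^*$ be a maximizer. The following hold for $\mathcal P_N$.

1. With $\beta=1/(1+\rho^*)$, $a$ independent $\beta$-agents err with probability at most $2^{-NE(\alpha)+o(N)}$.
2. Every list decoder of size $a$ errs with probability at least $2^{-NE(\alpha)-o(N)}$.
3. The bound in part 1 is also met by $a$ independent agents that never restart and use $O(N\log N)$ arithmetic operations each.

Thus coordination among the agents cannot improve the exponent. For $\alpha\geqslant R-E_0'(\rho_R)$, the value $E(\alpha)$ is the sphere-packing exponent at rate $R-\alpha$, so changing the code cannot improve it either. For smaller $\alpha$, we have $E(\alpha)=\rho_R\alpha$.

Both theorems rest on one inequality. For a linear code $\mathcal C$, let $H_{\mathcal C}(\lambda)$ be the equivocation $H(X|Y)$ over the BSC whose noise has entropy $\lambda$.

**Theorem 3.** For every binary linear code $\mathcal C$ used over $W$, every $\rho>0$, and $\beta=1/(1+\rho)$,
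$$\frac1\rho\log\mathbb E\bigl[f_\beta(X|Y)^{-\rho}\bigr]\;\leqslant\;H_{\mathcal C}\Bigl(1-\frac{E_0(\rho)}\rho\Bigr).$$

The left side is Arimoto's conditional entropy of order $\beta$. Equality holds for $\mathcal C=\mathbb F_2^N$. The limit $\rho\to0$ recovers, for linear codes, the fact that the BSC is the least capable BMS channel of a given capacity [15]. For $\rho\geqslant1$ the core of the argument is the inequality of [9], [10]. The main new work concerns $0<\rho<1$, which covers all rates between the cutoff rate and capacity.

**Organization:** Section II describes the codes and the agents. Section III reduces Theorem 3 to two inequalities about a pair of bits, which Section IV proves. Section V derives Theorems 1 and 2.

## II. Warming Up the Agents

### A. Channels and codes

Write $h$ for the binary entropy and $t*p:=t(1-p)+(1-t)p$. We always put $q:=1+\rho=1/\beta$. The Rényi entropy of a pmf $g$ is $H_q(g):=-\frac1\rho\log\sum_sg(s)^q$, and $h_q$ is its binary version.

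A BMS channel is equivalent to one that draws a crossover probability $p\in[0,1/2]$, reveals it, and then acts as $\mathrm{BSC}(p)$. In these terms,
$$E_0(\rho)=\rho-\log\mathbb E\bigl[(p^\beta+(1-p)^\beta)^q\bigr].\tag1$$
When $I(W)>0$, the function $E_0$ is concave, with $E_0(0)=0$, $E_0'(0)=I(W)$, and $E_0'>0$ [16, Theorem 5.6.3]. When $I(W)<1$, (1) gives $E_0(\rho)=o(\rho)$ as $\rho\to\infty$. So $\rho_R$ exists and is unique, and the maximum defining $E(\alpha)$ is attained.

The code $\mathcal P_N$ is spanned by the rows of $\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]^{\otimes n}$ indexed by
$$\mathcal I_N:=\{i\in\{0,1\}^n:Z_i\leqslant2^{-N^\gamma}\}.$$
Here $Z_i$ is the Bhattacharyya parameter of the $i$th bit channel of the design BSC, and we write $I_i$ for its capacity. If $i$ is a concatenation $(i',i'')$, then row $i$ is the Kronecker product of rows $i'$ and $i''$.

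We use three facts from [2]: $1-I_i\leqslant2Z_i$; appending a bit to $i$ at most doubles $Z_i$; and the average of $I_{(i',i'')}$ over $i''$ is $I_{i'}$. Also, $|\mathcal I_N|/N\to R$ for every $0<\gamma<1/2$ [17]. The chain rule gives
$$H_{\mathcal P_N}(1-R)\leqslant\sum_{i\in\mathcal I_N}(1-I_i)\leqslant2N2^{-N^\gamma}.\tag2$$

### B. Where should the temperature be applied?

An SCS agent draws each message bit from its conditional posterior and restarts whenever a frozen bit is violated. The result is an exact posterior sample [1, Lemma 2]. To obtain a $\beta$-agent, multiply the $N$ channel log-likelihood ratios by $\beta$ and run the same procedure.

Lemma 5 of [1] asserts that one can instead raise each bit's conditional probabilities to the power $\beta$. This is not true in general, because the normalizing constants depend on the prefix. Take $N=2$, no frozen bits, $\mathrm{BSC}(1/4)$, and $y=00$. The messages $00,01,10,11$ have likelihoods proportional to $9,1,3,3$. At $\beta=1/2$, the bitwise rule gives $u_1=0$ the odds $\sqrt{10/6}=\sqrt{5/3}$. Under $f_{1/2}$ the odds are $(3+1)/(2\sqrt3)=\sqrt{4/3}$. Our theorems concern $f_\beta$, the distribution that [1] goes on to study.

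### C. From moments to error probabilities

**Lemma 4.** Suppose that each of $a$ independent agents reports $x$ with probability $\pi(x|y)$. For every $\rho>0$, the error probability is at most
$$c_\rho\,a^{-\rho}\bigl(\mathbb E[\pi(X|Y)^{-\rho}]-1\bigr),$$
where $c_\rho$ depends only on $\rho$.

*Proof.* The error probability is $\mathbb E(1-\pi)^a$, where $\pi=\pi(X|Y)$. We have
$$(1-\pi)^{a-1}\leqslant\exp(1-a\pi)\leqslant3\Bigl(\frac\rho{a\pi}\Bigr)^\rho
\quad\text{and}\quad
1-\pi\leqslant\max(1,1/\rho)\,(1-\pi^\rho).$$
Multiply the two bounds and take expectations. ∎

## III. Trading Rényi for Shannon

The heart of Theorem 3 is the following statement. If two noise vectors have matching entropies bit by bit, one in Rényi's sense and one in Shannon's, then every linear map retains at least as much of the former.

**Proposition 5.** Let $q>1$ and let $A$ be a binary matrix with $N$ columns. Let $e$ and $z$ have independent coordinates $e_k\sim\mathrm{Ber}(\epsilon_k)$ and $z_k\sim\mathrm{Ber}(\epsilon_k^*)$, with parameters in $[0,1/2]$ and $h_q(\epsilon_k)=h(\epsilon_k^*)$. Then
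$$H_q(Ae)\geqslant H(Az).$$

The two ranges of $\rho$ need different lemmas. The first lets the noise depend on the bit it corrupts, at a price measured in divergence.

**Lemma 6.** Let $0<\rho\leqslant1$, and let $\epsilon,\epsilon^*\in(0,1/2)$ satisfy $h_q(\epsilon)=h(\epsilon^*)$. For any jointly distributed bits $b,e$ with $\Pr(b=1)=t$,
$$H(b+e)+\frac q\rho\,D\bigl(P_{e|b}\,\|\,\mathrm{Ber}(\epsilon)\mid P_b\bigr)\geqslant h(t*\epsilon^*).$$

**Lemma 7** ([9], [10])**.** Let $\rho\geqslant1$ and $\lambda=h_q(\epsilon)$. For all $t\in[0,1]$,
$$h_q(t*\epsilon)\geqslant\lambda+(1-\lambda)h_q(t).$$

We also use Mrs. Gerber's lemma [18]: the map $\lambda\mapsto h(t*h^{-1}(\lambda))$ is convex on $[0,1]$. This map is nondecreasing, is at least $\lambda$, and equals $1$ at $\lambda=1$. Its slopes therefore lie in $[0,1]$.

One observation reduces vectors to bits. Let $A_k\neq0$ be a column of $A$, and fix a linear functional that sends $A_k$ to $1$. A vector $\xi$ is then determined by its class $\bar\xi$ modulo $A_k$ and the value $b$ of the functional. Adding $A_k$ keeps $\bar\xi$ and flips $b$. For a random $\xi$, we write $t:=\Pr(b=1\mid\bar\xi)$.

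### A. Proof of Proposition 5 for $\rho\leqslant1$

By continuity, assume $0<\epsilon_k<1/2$. Let $V=\prod_kV_k$ be the law of $e$ and $g$ the law of $Ae$. Draw $\tilde e$, independently of $z$, from
$$\nu(x)\propto V(x)\,g(Ax)^\rho .$$
Then $A\tilde e$ has law $\tilde g\propto g^q$, and $D(\nu\|V)=D(\tilde g\|g)$. Substituting $\tilde g$ gives
$$H_q(Ae)=H(A\tilde e)+\frac q\rho D(\nu\|V).\tag3$$

We replace $z$ by $\tilde e$ one coordinate at a time, and pay for the replacements with the chain rule for divergence, as in Marton's argument [19]. Put
$$s_k:=A(\tilde e_1,\dots,\tilde e_k,z_{k+1},\dots,z_N).$$
We claim that
$$H(s_k)+\frac q\rho D\bigl(P_{\tilde e_k|\tilde e_1^{k-1}}\,\|\,V_k\mid P_{\tilde e_1^{k-1}}\bigr)\geqslant H(s_{k-1}).\tag4$$

This is trivial if $A_k=0$. Otherwise let $\xi:=A(\tilde e_1^{k-1},0,z_{k+1}^N)$, so that
$$H(s_k)=H(\bar\xi)+H(b+\tilde e_k\mid\bar\xi),\qquad H(s_{k-1})=H(\bar\xi)+\mathbb E\,h(t*\epsilon_k^*).$$
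Lemma 6, applied conditionally on $\bar\xi$, proves (4) with the divergence $D(P_{\tilde e_k|\xi}\|V_k\mid P_\xi)$. Now $\xi$ is a function of $(\tilde e_1^{k-1},z)$, and $z$ is independent of $\tilde e$. By convexity, this divergence is at most the one in (4).

Summing (4) over $k$ and using (3) gives $H_q(Ae)\geqslant H(s_0)=H(Az)$. ∎

### B. Proof of Proposition 5 for $\rho\geqslant1$

Let $\lambda_k:=h_q(\epsilon_k)$. Let $u$ be a fair bit, and let $\xi$ be any random vector independent of $e_k$, $z_k$, and $u$. If $A_k\neq0$, then
$$2^{-\rho H_q(\xi+A_ke_k)}=\sum_{\bar\xi}P(\bar\xi)^q\,2^{-\rho h_q(t*\epsilon_k)}.$$
Lemma 7 and Hölder's inequality give
$$H_q(\xi+A_ke_k)\geqslant\lambda_kH_q(\xi+A_ku)+(1-\lambda_k)H_q(\xi).$$
Mrs. Gerber's lemma gives the opposite inequality for Shannon entropy:
$$H(\xi+A_kz_k)\leqslant\lambda_kH(\xi+A_ku)+(1-\lambda_k)H(\xi).$$
Both are trivial if $A_k=0$.

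Apply them to all coordinates in turn. In each resulting term, every noise bit is either fair or zero. The image under $A$ is then uniform on a subspace, so $H_q$ and $H$ agree on it. ∎

### C. Proof of Theorem 3

Let $A$ be a parity-check matrix of $\mathcal C$. The equivocation over BSCs with noise entropies $\lambda_1,\dots,\lambda_N$ is
$$G(\lambda_1,\dots,\lambda_N):=H(z\mid Az)=\sum_k\lambda_k-H(Az).$$
As a function of $\lambda_k$ alone, $G$ is a constant plus $\lambda_k-\mathbb E\,h(t*h^{-1}(\lambda_k))$, with the last term absent if $A_k=0$. So $G$ is concave in each variable, with slopes in $[0,1]$. In particular,
$$H_{\mathcal C}(\lambda)\leqslant H_{\mathcal C}(\lambda')+N(\lambda-\lambda')^+.\tag5$$

Condition on the crossover probabilities $p_1,\dots,p_N$ of $W$, and let $P$ be the law of the noise. Let $V\propto P^\beta$. This is a product of laws $\mathrm{Ber}(\epsilon_k)$, and $P=V^q/\sum V^q$. Put $\lambda_k:=h_q(\epsilon_k)$, so that
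$$2^{\rho\lambda_k}=(p_k^\beta+(1-p_k)^\beta)^q .$$
Let $g$ be the law of the syndrome under $V$. When the noise equals $e$, we have $f_\beta(X|Y)=V(e)/g(Ae)$, whichever codeword was sent. Hence
$$\mathbb E[f_\beta(X|Y)^{-\rho}\mid p_1^N]=\frac{\sum_eV(e)g(Ae)^\rho}{\sum_eV(e)^q}=2^{\rho(\sum_k\lambda_k-H_q(g))}\leqslant2^{\rho G(\lambda_1,\dots,\lambda_N)},$$
by Proposition 5.

It remains to average over the independent $\lambda_k$. Let $\bar\lambda:=1-E_0(\rho)/\rho$. By (1), $\mathbb E\,2^{\rho(\lambda_k-\bar\lambda)}=1$. With the other variables fixed, concavity provides $s\in[0,1]$ such that
$$G(\dots,\lambda_k,\dots)\leqslant G(\dots,\bar\lambda,\dots)+s(\lambda_k-\bar\lambda).$$
Jensen's inequality gives $\mathbb E\,2^{\rho s(\lambda_k-\bar\lambda)}\leqslant1$. So replacing $\lambda_k$ by $\bar\lambda$ cannot decrease $\mathbb E\,2^{\rho G}$. After $N$ replacements we reach $2^{\rho H_{\mathcal C}(\bar\lambda)}$. ∎

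## IV. Two Bits at a Time

### A. Proof of Lemma 6

We measure entropy in nats and write bits as signs, so that $b+e$ becomes the product $be$. Put
$$\theta:=1-2\epsilon=\tanh J,\qquad\theta^*:=1-2\epsilon^*,\qquad\tau:=\mathbb E\,b,\qquad r:=\rho/q .$$
Replacing $b$ by $-b$ if necessary, assume $\tau\geqslant0$. A sign with mean $m$ has entropy $\ln2-d(m)$, where
$$d(m):=\sup_K\,(Km-\ln\cosh K),\qquad d'(m)=\operatorname{artanh}m .$$
Writing $D$ for the divergence in the lemma, we must show
$$d(\mathbb E\,be)-D/r\leqslant d(\theta^*\tau).\tag6$$

*Step 1: eliminate the law of $e$.* For real $K$, define $u:=rK$ and $\tanh\sigma:=\theta\tanh u$. The Gibbs variational inequality gives
$$K\,\mathbb E\,be-\frac Dr\leqslant\frac1r\mathbb E\ln(\cosh u+b\theta\sinh u)=\frac1r\Bigl(\tau\sigma+\ln\frac{\cosh u}{\cosh\sigma}\Bigr).$$
So the left side of (6) is at most $\phi(\tau):=\sup_K(\tau S-T)$, where
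$$S:=\frac\sigma r,\qquad T:=\ln\cosh K-\frac1r\ln\frac{\cosh u}{\cosh\sigma}.\tag7$$
As $S$ is odd and increasing in $K$, and $T$ is even, it suffices to take $K\geqslant0$.

Note that $K=u+u/\rho$, and put $\kappa:=\tanh u\,\tanh(u/\rho)$. Differentiating in $K$ gives
$$S'=\frac{\theta(1-\tanh^2u)}{1-\tanh^2\sigma},\qquad T'=\tanh K-\tanh u+S'\tanh\sigma .$$
For $K>0$, the addition formula for $\tanh K$ then yields
$$\eta:=\frac{T'}{S'}=\frac{\kappa\coth\sigma+\tanh\sigma}{1+\kappa}=1+\frac{(\kappa-\tanh\sigma)(\coth\sigma-1)}{1+\kappa}.\tag8$$
Thus $\eta-1$ has the sign of $\kappa-\tanh\sigma$, which is the sign of $K-qJ$. Moreover, $S'(0)>0=T'(0)$. For $0<\tau\leqslant1$, it follows that $\phi(\tau)$ is positive and is attained at some $K\in(0,qJ]$, where
$$\eta=\tau\quad\text{and}\quad\kappa\leqslant\tanh\sigma.\tag9$$
For $\tau=1$ the maximizer is $K=qJ$, so
$$\phi(1)=\frac{\ln\cosh qJ-q\ln\cosh J}\rho=\ln2-h_q(\epsilon)=d(\theta^*).\tag{10}$$

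*Step 2: an inequality at the maximizer.* Define $L\geqslant0$ by $\ln\cosh L=T$. We show that
$$\eta S\leqslant L\tanh L.\tag{11}$$
Fix $K$, and with it $u$ and $\kappa$. Regard $S$, $T$, and $\eta$ as functions of a free variable $\sigma\in[\operatorname{artanh}\kappa,\,u]$, through the explicit formulas in (7) and (8). By (9), this interval contains the value we need.

At $\sigma=u$ we have $S=L=K$ and $\eta=\tanh K$, so (11) is an equality. Since $T$ increases with $\sigma$, it suffices to prove that $\eta S-L\tanh L$ is nondecreasing in $T$.

We first bound $L$ from below. This is the only place where $\rho\leqslant1$ is used. We have $\cosh K=(1+\kappa)\cosh u\cosh(u/\rho)$. Convexity of $\ln\cosh$ gives $\cosh(u/\rho)\geqslant\cosh^{1/\rho}u$. As $1/r=1+1/\rho\geqslant2$,
$$\exp T\geqslant(1+\kappa)\cosh^{1+1/\rho}\sigma\geqslant(1+\kappa)\cosh^2\sigma.\tag{12}$$
In particular, $L$ is well defined and $L\geqslant\sigma$.

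Now define
$$\chi(x):=\frac x{\sinh x\cosh x},\qquad\omega(x):=\frac{\coth x-1/x}{\tanh x}.$$
Using $dT/d\sigma=(\tanh\sigma)/r$, we compute
$$\frac{d(\eta S)}{dT}=1+\chi(\sigma)\frac{1-\kappa\,\omega(\sigma)}{1+\kappa},\qquad\frac{d(L\tanh L)}{dT}=1+\chi(L).\tag{13}$$

We have $\omega\geqslant1/3$. Indeed, with $w=\tanh x$,
$$x-w=\sum_{j\geqslant1}\frac{w^{2j+1}}{2j+1}\geqslant\frac13\sum_{j\geqslant1}\frac{w^{2j+1}}{2j-1}=\frac{xw^2}3 .$$
The logarithmic derivative of $\chi(x)\cosh^{4/3}x$ is $(1/3-\omega(x))\tanh x\leqslant0$. Together with (12), this gives
$$\chi(L)\leqslant\chi(\sigma)\bigl((1+\kappa)\cosh\sigma\bigr)^{-4/3}.$$
By (13), it remains to check that
$$(1+\kappa)^{1/3}\,(1-\kappa\,\omega(\sigma))\,\cosh^{4/3}\sigma\geqslant1 .$$
Because $\omega\geqslant1/3$, the left side decreases in $\kappa$. At the largest allowed value, $\kappa=\tanh\sigma$, it equals
$$\exp(\sigma/3)\,\Bigl(1-\coth\sigma+\frac1\sigma\Bigr)\cosh\sigma.\tag{14}$$

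- If $\sigma\leqslant2$, use $\coth\sigma-1/\sigma\leqslant\sigma/3$. Then (14) is at least $(1-\sigma^2/9)(1+\sigma^2/2)\geqslant1$.
- If $\sigma\geqslant2$, the middle factor is $\frac1\sigma-\frac2{\exp(2\sigma)-1}\geqslant\frac1{1+\sigma}$, while $\cosh\sigma\geqslant1+\sigma$.

This proves (11).

*Step 3: integrate.* For $0<\tau\leqslant1$, define $\mu(\tau)\in(0,1)$ by $d(\mu)=\phi(\tau)$. At the maximizer, (9) and (11) give
$$d(\mu)=\tau S-T\leqslant L\tanh L-\ln\cosh L=d(\tanh L).$$
Hence $L\geqslant\operatorname{artanh}\mu$.

The function $\phi$ is convex and Lipschitz, and $\phi'=S$ wherever it is differentiable. So $\mu$ is locally Lipschitz, and for almost every $\tau$,
$$\tau\mu'\operatorname{artanh}\mu=\tau S=d(\mu)+\ln\cosh L\geqslant d(\mu)+\ln\cosh(\operatorname{artanh}\mu)=\mu\operatorname{artanh}\mu .$$
Therefore $\mu(\tau)/\tau$ is nondecreasing. By (10), $\mu(\tau)\leqslant\tau\mu(1)=\tau\theta^*$. That is, $\phi(\tau)\leqslant d(\theta^*\tau)$, and this extends to $\tau=0$ by continuity. This proves (6). ∎

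### B. Proof of Lemma 7

This is the one-bit case of the inequality in [9], [10]. We include a short proof for completeness. Let
$$F(x):=\ln\frac{(1+x)^q+(1-x)^q}2,\qquad\text{so that}\qquad1-h_q\Bigl(\frac{1-x}2\Bigr)=\frac{F(x)}{F(1)}.$$
The lemma says that $F(xx')F(1)\leqslant F(x)F(x')$ for $x,x'\in[0,1]$. This follows if $F$ is log-concave as a function of $\ln x$.

With $x=\tanh K$,
$$\frac{dF}{d\ln x}=q\,\frac{x\tanh\rho K}{1+x\tanh\rho K},\qquad\frac{d\ln\tanh\rho K}{d\ln x}=\frac{\rho\sinh2K}{\sinh2\rho K}.$$
For $\rho\geqslant1$ the last ratio is nonincreasing, so $\ln(x\tanh\rho K)$ is concave in $\ln x$. The map $s\mapsto-\ln(1+\exp(-s))$ is concave and increasing. Hence $dF/d\ln x$ is log-concave in $\ln x$, and so is its integral from $-\infty$, which is $F$. ∎

## V. How Good Are Warm Agents?

### A. Upper bounds

Theorem 3, (2), and (5) give, for $\mathcal P_N$ and every $\rho>0$,
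$$\log\mathbb E[f_\beta(X|Y)^{-\rho}]\leqslant N\bigl(\rho R-E_0(\rho)\bigr)^++2\rho N2^{-N^\gamma}.\tag{15}$$
For $\rho\leqslant\rho_R$ the first term vanishes. The moment is then $1+O(N2^{-N^\gamma})$, and Lemma 4 proves the first half of Theorem 1. For $\rho=\rho^*\geqslant\rho_R$, Lemma 4 gives the exponent
$$\rho^*\alpha-\bigl(\rho^*R-E_0(\rho^*)\bigr)=E(\alpha),$$
which proves part 1 of Theorem 2. ∎

The temperature matters. The mean number of agents hired until one succeeds is $\mathbb E[1/f_\beta(X|Y)]$. At $\beta=1$ it equals the number of codewords whenever all transition probabilities are positive. At $\beta=1/2$ and $R\leqslant E_0(1)$, it tends to $1$ by (15).

The argument also applies beyond polar codes. Consider any linear codes with rates tending to $R$ and $H_{\mathcal C}(1-R)=o(N)$. The rank of the transmitted word in likelihood order is at most $1/f_\beta(X|Y)$. So its $\rho$th moment is at most $2^{N(\rho R-E_0(\rho))^++o(N)}$. This matches Arıkan's lower bound [3], for all $W$ and all $\rho>0$ at once.

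### B. Can a coordinated list do better?

We use the sphere-packing bound for lists [20, Theorem 2]. Put
$$E_{\rm sp}(R'):=\sup_{\rho\geqslant0}\,[E_0(\rho)-\rho R'].$$
Suppose codes of length $N'\to\infty$ have at least $a\,2^{N'R'-o(N')}$ words, where $R'>0$. Then every list decoder of size $a$ errs with probability at least $2^{-N'E_{\rm sp}(R')-o(N')}$. This form of the bound uses that $E_{\rm sp}$ is finite and convex, hence continuous, on $(0,\infty)$. By concavity of $E_0$,
$$E_{\rm sp}(E_0'(\rho))=E_0(\rho)-\rho E_0'(\rho).\tag{16}$$

*Proof of the converse in Theorem 1.* Take $\alpha=R-E_0'(\rho_R)>0$ and $a=\lceil2^{\alpha N}\rceil$. By (16), $E_{\rm sp}(R-\alpha)=\rho_R\alpha$. So every code errs with probability at least $2^{-o(N)}a^{-\rho_R}$, which rules out any larger power. ∎

*Proof of part 2 of Theorem 2.* We show that noise confined to a fraction of the block can overflow the list. This is the burst argument from sequential decoding [21]. It applies because $\mathcal P_N$ contains large subcodes of short support.

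Fix an integer $m$. Consider the indices $i'\in\{0,1\}^{n-m}$ with $Z_{i'}\leqslant2^{-m}2^{-N^\gamma}$. By [17], applied with an exponent between $\gamma$ and $1/2$, they form a fraction at least $R-o(1)$. All $2^m$ extensions of such an index lie in $\mathcal I_N$. If $\mathcal B$ is the span of the rows $i'$, then
$$\mathcal P_N\supseteq\mathcal B\otimes\mathbb F_2^{2^m}.$$
The right side is a direct sum of $2^m$ copies of $\mathcal B$ on disjoint coordinates.

Hence, for every dyadic $\delta\in(0,1]$, there is a subcode supported on $\delta N$ coordinates with dimension at least $\delta NR-o(N)$. Tell the decoder which coset of this subcode was sent, which can only help it. If $\delta>\alpha/R$, the sphere-packing bound shows that its error exponent is at most
$$\delta\,E_{\rm sp}(R-\alpha/\delta).\tag{17}$$
By continuity, the same holds for all real $\delta\in(\alpha/R,1]$.

There are two cases for the maximizer $\rho^*$.

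- If $E_0'(\rho^*)=R-\alpha$, take $\delta=1$. By (16), the value of (17) is $E(\alpha)$.
- Otherwise $\rho^*=\rho_R$ and $0<E_0'(\rho_R)<R-\alpha$. Take $\delta=\alpha/(R-E_0'(\rho_R))$. By (16), the value of (17) is $\delta\rho_R(R-E_0'(\rho_R))=\rho_R\alpha=E(\alpha)$. ∎

### C. Must the agents restart?

*Proof of part 3 of Theorem 2.* Let $M=2^m$ be the largest power of two with $2^M\leqslant\log N$, so $M\to\infty$. Split each index as $i=(i',i'')$ with $i'\in\{0,1\}^m$. Call $i\in\mathcal I_N$ *exceptional* if $i'\notin\mathcal I_M$.

For large $N$, every $i\in\mathcal I_N$ has $I_i\geqslant1/2$. So the number of exceptional indices is at most
$$\frac{2N}M\sum_{i'\notin\mathcal I_M}I_{i'}\leqslant\frac{2N}M\Bigl(MR-|\mathcal I_M|\bigl(1-2\cdot2^{-M^\gamma}\bigr)\Bigr)=o(N).$$
All other information rows lie in $\mathcal D:=\mathcal P_M\otimes\mathbb F_2^{N/M}$, a direct sum of $N/M$ copies of $\mathcal P_M$.

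Put $\rho=\rho^*$ and $\beta=1/(1+\rho)$. Each agent acts as follows.

1. Guess the exceptional message bits with fair coins. Encode them, with all other bits zero, into a word $v$.
2. Draw $x\in v+\mathcal D$ with probability proportional to $W^N(y|x)^\beta$. Do this separately on each of the $N/M$ blocks, by enumeration.
3. Report $x$ if it lies in $\mathcal P_N$. If it does not, or if all weights in step 2 vanish, report any codeword.

This takes $O(N\log N+N2^M)=O(N\log N)$ operations and never restarts.

The guess in step 1 is right with probability $2^{-o(N)}$. In that case $X\in v+\mathcal D$, and step 2 is a $\beta$-agent for this coset. As in Section III-C, its success probability depends only on the noise and the crossover probabilities. We may therefore apply Theorem 3 to $\mathcal D$. Since $H_{\mathcal D}=(N/M)H_{\mathcal P_M}$, (2) and (5) show that the agent's law $\pi$ satisfies
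$$\log\mathbb E[\pi(X|Y)^{-\rho}]\leqslant N\bigl(\rho R-E_0(\rho)\bigr)+2\rho N2^{-M^\gamma}+o(N).$$
The middle term is $o(N)$, so Lemma 4 gives the exponent $E(\alpha)$. ∎

## VI. Conclusion

For polar codes designed for the BSC, the right temperature is read off from Gallager's function. At $\beta=1/(1+\rho_R)$ the error probability falls at least as fast as $a^{-\rho_R}$, the best power that any code can sustain over all list sizes. For exponentially large lists, independent agents at one suitable temperature match the exponent of the best list decoder.

Our restart-free agents lose a factor $2^{o(N)}$, which is harmless only when $a$ is exponential. We do not know whether $O(N\log N)$-time agents can meet the bound of Theorem 1 for every $a$. We also do not know whether the bitwise tempering rule of [1] can meet it.
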